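# Cube-Root Privacy Amplification for the Isotonic CDF Estimator with Public Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained isotonic estimator of Liu, Hu and Kong (2024) recovers a Cumulative Distribution Function (CDF) under Local Differential Privacy (LDP) from one randomized threshold comparison per user. We ask how private the published curve is when the thresholds are known, a setting in which shuffling bounds give no amplification. For uniform thresholds drawn independently of the data, a fixed local budget $\epsilon$ and a large number $n$ of users, we show that the curve is $(\eta,\delta)$-differentially private with smallest $\delta$ of exact order $(\epsilon-\eta)/(\eta n^{2/3}+n^{1/3})$, for all $0\le\eta\le\epsilon$. Isotonic regression thus amplifies privacy by itself, but with a polynomial tail. For i.i.d. data with a continuous positive density, we identify the limiting privacy curve, which is built from Chernoff's distribution and Brownian excursions. No estimator computed from the same reports, with worst-case $L_1$ risk of the same order, leaks at a smaller order in total variation. A grid of about $n^{1/3}$ thresholds keeps this risk and removes the tail.

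## 1. Introduction

A private survey faces two audiences: the curator, who sees every report, and the public, who see only the final estimate. LDP protects a user against the first. One hopes for much stronger protection against the second, because the estimate mixes many noisy reports. Amplification by shuffling makes this precise when the reports are interchangeable.

In many protocols they are not, because different users are asked different questions. Liu et al. (2024) send each user a random threshold, collect a randomized answer to "is your value at most this threshold?", and fit a monotone curve to the answers. They observe (Section 3.2.1) that their estimator ignores the order of the users. It therefore inherits the shuffle guarantees, of order $n^{-1/2}$ in Gaussian differential privacy and $n^{-1}$ in Rényi differential privacy, as long as the collected view remains secret.

That view includes the thresholds. A threshold says nothing about its owner's data, so it may well be logged, sent unencrypted, or derived from a public seed. Yet the fitted curve jumps only at thresholds of users who answered "yes". Anyone who knows a threshold can check whether it is a jump.

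This paper determines how much privacy survives. The isotonic fit adds no noise, but it pools users into blocks, and these act as imperfect anonymity sets chosen by the data.

### 1.1. Related work

Amplification by shuffling was developed by Cheu et al. (2019), Erlingsson et al. (2019), Balle et al. (2019) and Feldman et al. (2021). Erlingsson et al. (Section 4.1) note that, when users run different known randomizers, it applies within groups sharing a randomizer. With continuous public thresholds every group is a singleton. To our knowledge, no amplification was known for the isotonic estimator in this setting.

Isotonic regression has been used to denoise private outputs (Hay et al., 2010), and Ghazi et al. (2022) privatize it by adding randomness. Its number of blocks is studied by Meyer & Woodroofe (2000), Groeneboom (2011) and Rossellini et al. (2026). These works do not address what the unmodified fit reveals about a given response. Questions other than single thresholds allow faster CDF estimation (Liu et al., 2026), so our optimality statement concerns threshold reports only.

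Our proofs borrow three ideas: the privacy blanket of Balle et al. (2019), the excursion description of a path above its convex minorant (Groeneboom, 1983), and fingerprinting (Dwork et al., 2015).

### 1.2. Outline

We first recall the protocol, then define a strong and a weak observer and describe an attack. Section 4 gives matching bounds for the two observers, the limiting privacy curve, and the optimality result. Proofs are in the Appendix.

### 1.3. Notations

We write $y_+=\max(y,0)$, $\Rightarrow$ for weak convergence, and $\asymp$ for equality up to constant factors. The positive constants $c,C$ may change between lines. For a local budget $\epsilon$, put
$$r=\tanh(\epsilon/2),\qquad L=(n/r)^{2/3},\qquad h=L/n=(nr^2)^{-1/3},$$
so that $rh=L^{-1/2}$. These are the natural scales for the size ($L$) and width ($h$) of a block.

## 2. Preliminaries

### 2.1. Central Differential Privacy

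For laws $P,Q$, let
$$\mathsf H_\eta(P,Q)=\sup_{0\le\phi\le1}\{\mathbb E_P\phi-e^\eta\,\mathbb E_Q\phi\}.$$
The *privacy profile* of a mechanism is the supremum of $\mathsf H_\eta$ over its output laws on datasets differing in one record. The mechanism is $(\eta,\delta)$-DP exactly when its profile at $\eta$ is at most $\delta$. The profile at $0$ is a total variation distance.

The mechanism is $\mu$-GDP exactly when, for all $\eta\ge0$, its profile is at most $\mathsf H_\eta(N(\mu,1),N(0,1))$ (Dong et al., 2022). Its Rényi parameter of order $\lambda$ is the largest Rényi divergence of that order between neighboring output laws.

### 2.2. The LDP data collection

User $i$ holds $x_i\in[0,1]$. The thresholds $T=(T_1,\dots,T_n)$ are independent of the data and, unless stated otherwise, i.i.d. uniform on $[0,1]$. The report $\Delta_i$ equals $\mathbf 1_{\{x_i\le T_i\}}$ with probability $r$, and is a fair coin otherwise. This randomizer is $\epsilon$-LDP. For i.i.d. data with CDF $F$, a report with threshold $t$ has mean and variance
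$$\theta(t)=\tfrac{1-r}{2}+rF(t),\qquad \sigma^2(t)=\theta(t)(1-\theta(t)).$$

### 2.3. The constrained isotonic estimator

Sort the reports by threshold and put $S_k=\Delta_{(1)}+\dots+\Delta_{(k)}$. The fitted values are the slopes of the greatest convex minorant of $(k,S_k)$, with tied thresholds pooled. A *block* is a maximal set of users with equal fitted values. Let $\widehat F^\star(t)$ be the fitted value at the largest threshold not exceeding $t$, or $0$ if there is none. The estimator $\widehat F$ is $(\widehat F^\star-\frac{1-r}2)/r$, clipped to $[0,1]$.

## 3. Methodology

### 3.1. Problem formulation

The curator publishes $\widehat F$. The reports and the users' coins stay secret. Probabilities include the draw of the thresholds.

**Strong observer.** This observer knows all thresholds and all other users' data. Let $\delta_n(\eta)$ be the privacy profile of $x\mapsto(T,\widehat F)$.

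**Weak observer.** This observer sees only $(T_1,\widehat F)$, while the other data are i.i.d. from $F$. Let $\delta_n^F(\eta)=\mathsf H_\eta(P_0,P_1)$, where $P_0$ and $P_1$ are the laws of $(T_1,\widehat F)$ for $x_1=0$ and $x_1=1$. For this observer we assume:

**(A)** $F$ has a continuous density $f$ on $[0,1]$ with $1/f_0\le f\le f_0$.

Convexity and post-processing give $\delta^F_n\le\delta_n$.

### 3.2. What a block reveals

Inside a block, the partial sums must stay above their chord. Moving a one to the left preserves this constraint, so ones are more likely near the start of a block. Informally, the walk rises by about $\sqrt d$ in its first $d$ steps, which tilts the $d$-th report by about $d^{-1/2}$. Since $d$ is roughly uniform up to $L$, the tilt is typically $L^{-1/2}$ but exceeds $v$ with probability about $1/(Lv^2)$.

### 3.3. Algorithm

The following test, with parameters $A,D\ge1$, exploits this tilt and attains our lower bound.

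**Algorithm 1** Testing $x_1=0$ against $x_1=1$

1. Put $t_j=(6j-3)Ah$ for $1\le j\le\lfloor1/(6Ah)\rfloor$.
2. Compute $\hat q(t_j)$, where $\hat q(t)=\inf\{y:\widehat F(y)>F(t)\}$.
3. Let $\mathcal S$ be the union of the windows $[\hat q(t_j),\hat q(t_j)+\frac{D-1}{n-1}]$ over those $j$ with $|\hat q(t_j)-t_j|\le2Ah$.
4. Announce $x_1=0$ with probability $\phi=4\sigma^2(T_1)\mathbf 1_{\{T_1\in\mathcal S\}}$.

## 4. Asymptotic properties

We begin with the order of the entire privacy profile.

**Theorem 4.1.** *Fix $\epsilon_0$ and $f_0$, and assume (A). There are $c,C,n_0$, depending only on $\epsilon_0$ and $f_0$, with the following property. If $n\ge n_0$, $\epsilon\le\epsilon_0$ and $n\epsilon^2\ge\log^3n$, then for all $0\le\eta\le\epsilon$,*
$$c\,\frac{\epsilon(\epsilon-\eta)}{\eta L+\epsilon\sqrt L}\ \le\ \delta_n^F(\eta)\ \le\ \delta_n(\eta)\ \le\ C\,\frac{\epsilon(\epsilon-\eta)}{\eta L+\epsilon\sqrt L}.$$
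*The upper bound also holds when $\widehat F^\star$ is published.*

The upper bound covers every user in every dataset. Up to constants, knowing the target's threshold is as harmful as knowing all thresholds and all other data. The total variation leakage is of order $\epsilon^{4/3}n^{-1/3}$. The slow decay in $\eta$ separates the usual privacy notions.

**Corollary 4.2.** *Fix $\epsilon>0$ and let $n\to\infty$. For the release $(T,\widehat F)$:*

*(i) if $\delta=o(n^{-2/3})$, the smallest $\eta$ giving $(\eta,\delta)$-DP tends to $\epsilon$;*

*(ii) the Rényi parameter of any fixed order $\lambda>1$ is $\asymp n^{-2/3}\log n$;*

*(iii) the smallest GDP parameter is $\big(\tfrac{\sqrt3}{2}+o(1)\big)\,\epsilon/\sqrt{\log n}$.*

In particular, the customary choice $\delta\le1/n$ shows essentially no amplification, although the advantage of every test tends to zero.

Next we identify the limiting curve. Let $B(y)=W(y)+y^2$, where $W$ is two-sided Brownian motion. The vertices of the greatest convex minorant of $B$ form a stationary point process of intensity $k_1\approx2.10848$ (Groeneboom, 2011). Let $[-\alpha,\beta]$ be the linear piece containing $0$, with slope $s$ and length $l=\alpha+\beta$. For a Brownian excursion $\mathbf e$ of given length $l$, put
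$$m_l(y)=\frac{\mathbb E\big[\mathbf e(y)\exp(-2\int_0^l\mathbf e)\big]}{\mathbb E\exp(-2\int_0^l\mathbf e)},\qquad\text{and define}\qquad U=s+m_l'(\alpha).$$
The proof shows that this derivative exists almost surely.

**Theorem 4.3.** *Fix $\epsilon>0$ and $F$ satisfying (A), and put $a(t)=\{r^4f(t)/(2\sigma^4(t))\}^{1/3}$. For every $z\ge0$,*
$$n^{1/3}\,\delta_n^F(zn^{-1/3})\ \longrightarrow\ \int_0^1\mathbb E\big(a(t)U-z\big)_+\,dt .$$
*Moreover, $\mathbb P(U>z)\sim 2k_1/(\pi z^2)$ as $z\to\infty$.*

The slope $s$ is distributed as twice the Chernoff variable that describes the estimation error (Liu et al., 2024, Theorem 4.2). The second term of $U$ records the user's position within the block, and has infinite variance.

Finally, we ask which features are unavoidable. Call $\sup_F\mathbb E\|\widetilde F-F\|_1$, over all CDFs on $[0,1]$, the *risk* of an estimator $\widetilde F$.

**Theorem 4.4.** *(i) For any distribution of the thresholds, let $\widetilde F$ be a possibly randomized function of $(T,\Delta)$ with risk at most $\rho\le1/200$. Then the profile of $(T,\widetilde F)$ at $0$ is at least $c/(n\rho^2)$, where $c$ is absolute.*

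*(ii) Let $n,\epsilon$ be as in Theorem 4.1. The risk of $\widehat F$ is at most $Ch$, both for uniform thresholds and for i.i.d. thresholds uniform on $\{j/\kappa:1\le j\le\kappa\}$ with $\kappa=\lceil1/h\rceil$. For this grid, the profile of $(T,\widehat F)$ is at most $C\epsilon L^{-1/2}\exp(-cL\eta^2/\epsilon^2)$.*

Since $1/(nh^2)=rL^{-1/2}$, the tuning-free estimator has the smallest order of total variation leakage compatible with risk $O(h)$. Its polynomial tail, in contrast, can be avoided. The privacy bound in (ii) is the known within-group amplification, applied at a grid size that preserves the order of the risk.

## 5. Conclusions and future works

With public uniform thresholds and a fixed budget, the isotonic estimator leaks at order $n^{-1/3}$ in total variation, with an inverse-square tail. A curator who needs amplification at very small $\delta$ can keep the thresholds secret or use the grid of Theorem 4.4. We have not made the constants of Theorem 4.1 explicit. The limiting curve for the strong observer, budgets growing with $n$, and adaptively chosen thresholds remain open.

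## Appendix

Under the conditions of Theorem 4.1, we have $r\asymp\epsilon$, $1-r\ge c$, $h\to0$ and $\log n\le Cn/L$. Every report has variance at least $c$. We take $n$ large throughout.

### Auxiliary lemmas

In a block with $k$ members and fitted value $p$, let the *height* $e_i$ be the sum of $\Delta-p$ over its first $i$ members. By the definition of the minorant, a sequence of reports has a prescribed fit exactly when, in every block,
$$e_1,\dots,e_{k-1}\ge0=e_k.\tag{1}$$

**Lemma A.1.** *Let some reports be fixed and the others be independent, with log-odds $\omega_i$. If $i<j$ are two non-fixed positions in one block and $\omega_i\le\omega_j$, then $\mathbb E[\Delta_{(j)}-\Delta_{(i)}\mid\text{fit}]\le\omega_j-\omega_i$.*

*Proof.* Changing $(\Delta_{(i)},\Delta_{(j)})$ from $(0,1)$ to $(1,0)$ is injective, preserves (1), and multiplies the probability by $e^{\omega_i-\omega_j}$. Given the fit, therefore, $\mathbb P(0,1)-\mathbb P(1,0)\le1-e^{\omega_i-\omega_j}$. ∎

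**Lemma A.2.** *Let $Z_k$ be the partial sums of independent centered variables, each confined to an interval of length one.*

*(i) For $\nu>0$, $\mathbb P(Z_k\ge\nu k\text{ for some }k\ge N)\le e^{-2\nu^2N}$.*

*(ii) Suppose the steps are i.i.d. with variance at least $\sigma_0^2$. For $\mu,b\ge0$, put $Y_k=Z_k+\mu k$ and $\mathcal A=\{\min_{k\le K}Y_k\ge-b\}$. Then, with $C$ depending only on $\sigma_0$,*
$$\mathbb P(\mathcal A)\le C(1+b)(\mu+K^{-1/2}).$$
*If $\mu\le K^{-1/2}$, then also $\mathbb E[(1+(Y_K)_+/\sqrt K)^2;\mathcal A]\le C(1+b)K^{-1/2}$.*

*Proof.* For (i), apply the maximal inequality to Hoeffding's supermartingale $\exp(4\nu Z_k-2\nu^2k)$.

For (ii), put $R=\sigma_0^2/\{8(\mu+K^{-1/2})\}\le\sqrt K$. Both claims are immediate if $R<b+2$. Otherwise, let $V_k=b+2+Y_k$, and let $\tau$ be its exit time from $[2,R]$, capped at $K$. Up to time $\tau$ the walk stays in $[0,R+2]$, where $g(y)=y(2R+4-y)$ is nonnegative and increasing.

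Before $\tau$, the drift of $g(V_k)$ is at most $2R\mu-\sigma_0^2\le-\sigma_0^2/2$. Hence
$$\mathbb E[g(V_\tau)+\sigma_0^2\tau/2]\le g(b+2)\le4R(b+2).$$
On $\mathcal A'=\{V_\tau\ge2\}\supset\mathcal A$, either $g(V_\tau)\ge R^2$ or $\tau=K\ge R^2$. Thus $\mathbb P(\mathcal A')\le C(1+b)/R$. The last claim follows because $Y_\tau\le\sqrt K$, and $Y_K-Y_\tau$ has second moment at most $2K$ given the path up to $\tau$. ∎

**Lemma A.3.** *Let the data be i.i.d. under (A), let $A\ge1$, and suppose $[t-3Ah,t+3Ah]\subset[0,1]$. Let $\mathcal G$ be the event that each sixth of this interval contains at least $AL/2$ thresholds. Then $\mathbb P(\mathcal G^c)\le6e^{-AL/8}$, and on $\mathcal G$,*
$$\mathbb P(|\hat q(t)-t|>2Ah\mid T)\le2e^{-A^3/f_0^2}.$$

*Proof.* The first claim is Chernoff's bound. We have $\hat q(t)=T_{(\tau+1)}$, where $\tau$ is the last minimizer of $S_k-\theta(t)k$ and $T_{(n+1)}=\infty$. Beyond $t+Ah$, the steps of this walk have mean at least $\nu=A/(f_0\sqrt L)$. If $\hat q(t)>t+2Ah$, an initial run of at least $AL/2$ such steps has nonpositive sum. Lemma A.2(i) bounds this probability by $e^{-A^3/f_0^2}$. The other side is symmetric. ∎

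### Proof of Theorem 4.1: upper bound

**Step 1: reduction to one coin.** Let the two datasets differ in $x_1$. Work under the law in which user 1 always reports a fair coin. Let $\mathcal C\ni1$ be the set of users who report coins, and put $\xi_i=2\Delta_i-1$. Let $\mathcal Z$ be generated by $(T,\mathcal C,\widehat F^\star)$, and put $u=\mathbb E[\xi_1\mid\mathcal Z]$.

Under either dataset, $(T,\mathcal C\setminus\{1\},\Delta)$ has density $1\pm r\xi_1$ with respect to this law, with the sign determined by $T_1$. On $\mathcal Z$ the density is $1\pm ru$. Therefore
$$\mathsf H_\eta\le(1+e^\eta)\,r\,\mathbb E(|u|-v)_+,\qquad v=\tanh(\eta/2)/r\in[\eta/\epsilon,1].\tag{2}$$
We will show that, for all $x_2,\dots,x_n$ and $v\in[0,1]$,
$$\mathbb E(u-v)_+\le C\min\{L^{-1/2},(Lv)^{-1}\}.\tag{3}$$
The reflection $(x,T,\Delta)\mapsto(1-x,1-T,1-\Delta)$ gives the same bound for $-u$. The function $v\mapsto\mathbb E(|u|-v)_+$ is convex and vanishes at $1$, so it is then at most $C(1-v)/(Lv+\sqrt L)$. Since $r(1-v)\le(\epsilon-\eta)/2$, the upper bound follows from (2).

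**Step 2: comparison with earlier coins.** Condition on $T_1=t$. Put $n'=n-1$ and
$$\theta_x(y)=\tfrac{1-r}2+\tfrac r{n'}\#\{j\ge2:x_j\le y\}.$$
Call a power of two $H\in[4,L]$ *admissible* at $t$ if two conditions hold:

- the interval $I=[t-H/n',t+H/n']$ lies in $[0,1]$;
- the values $\theta_-\le\theta_+$ of $\theta_x$ at the ends of $I$ satisfy $\mu:=\theta_+-\theta_-\le H^{-1/2}$.

Fix such an $H$ and put $K=H/4$. Below, $D$ ranges over the powers of two in $[1,K]$. Let $\bar\xi_D$ be the mean of $\xi_j$ over $j\in\mathcal C$ with $T_j\in[t-D/n',t]$. Let $\ell/n'$ be the distance from $t$ to the first threshold of user 1's block.

If $\ell\ge1$, choose the largest $D\le\min(\ell,K)$. This choice is $\mathcal Z$-measurable, and every user averaged in $\bar\xi_D$ belongs to user 1's block. Lemma A.1, with zero log-odds, gives $u\le\mathbb E[\bar\xi_D\mid\mathcal Z]$. By Jensen's inequality,
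$$\mathbb E(u-v)_+\le\mathbb P(\ell<2)+\sum_{D<K}\mathbb E[(\bar\xi_D-v)_+;\ell<2D]+\mathbb E(\bar\xi_K-v)_+.\tag{4}$$

**Step 3: what a nearby boundary forces.** For $T_j\in I$, let $\Delta_j^-\le\Delta_j\le\Delta_j^+$ be the reports obtained by moving $T_j$ to the two ends of $I$, with the same coins. Let $J=[t-2D/n',t]$ contain $N$ thresholds. Let $b\ge0$ be the largest sum of $\Delta^+-\theta_-$, or of $\theta_+-\Delta^-$, over a possibly empty run of consecutive users in $J$.

Let $Y_k$ be the sum of $\Delta^+-\theta_-$ over the nearest $k$ users to the right of $J$. Let $Y'_k$ be the sum of $\theta_+-\Delta^-$ over the nearest $k$ users to its left.

Suppose that $\ell<2D$, that $I$ contains at least $K$ users on each side of $J$, and that user 1 has fitted value $p$. The walk $S_k-pk$ is minimized just before user 1's block, which starts in $J$. If $p\ge\theta_-$, the forward sums from this minimum give $b+Y_k\ge k(p-\theta_-)$. In particular, $p-\theta_+\le y:=(b+Y_K)/K$. Using this in the backward sums, we obtain
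$$Y_k\ge-b\quad\text{and}\quad Y_k'+ky\ge-b-Ny\qquad\text{for all }k\le K.\tag{5}$$
If $p<\theta_-$, then $p\le\theta_+$, and (5) holds with $Y$ and $Y'$ exchanged, also in the definition of $y$.

Let $\mathcal K_D$ be the union of these two events and the event that one side has fewer than $K$ users. Then $\{\ell<2D\}\subset\mathcal K_D$.

**Step 4: the probability of $\mathcal K_D$.** Both $\mathcal K_D$ and $\bar\xi_D$ depend only on $\xi_1$ and the unlabeled thresholds in $I$, marked by $(\mathbf 1_{\{j\in\mathcal C\}},\Delta_j^-,\Delta_j^+)$. Split the other users into three classes according to their truthful answers at the two ends of $I$. Within a class, the marks are i.i.d. and independent of the positions.

A class of size $k$ contributes $\mathrm{Bin}(k,|I|)$ points, where $|I|\le1/2$. At $i$, the ratio of this mass function to that of $\mathrm{Poi}(k|I|)$ is
$$\frac{\mathbb P(\mathrm{Poi}(k-k|I|)=k-i)}{\mathbb P(\mathrm{Poi}(k)=k)}\le C,$$
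by Stirling's formula. At the cost of a constant factor, we may thus assume that the other users form a Poisson process of rate $n'$ on $I$ with i.i.d. marks. These satisfy $\mathbb E\Delta^\pm=\theta_\pm$.

Now $Y$ and $Y'$ are independent walks with drift $\mu\le K^{-1/2}$, and are independent of the contents of $J$. Each side has expected count at least $2K$, so it is short with probability at most $C/K$. Put
$$\Lambda=1+b/\sqrt D+N/D,\qquad w=1+(Y_K)_+/\sqrt K.$$
Then $y\le\Lambda w/\sqrt K$ and $Ny\le\Lambda^2w\sqrt D$. Condition on the contents of $J$, and on a path $Y$ satisfying the first part of (5). By Lemma A.2(ii), the second part has probability at most $C\Lambda^3w^2\sqrt{D/K}$. The weighted bound in that lemma then yields
$$\mathbb P(\mathcal K_D\mid\text{contents of }J)\le C\Lambda^4D/K.$$

We have $N=1+\mathrm{Poi}(2D)$. Also, $b$ is at most $1+N\mu$ plus twice the largest absolute centered partial sum in $J$. Doob's and Hoeffding's inequalities therefore give $\mathbb E\Lambda^8\le C$. Since $\bar\xi_D$ averages $1+\mathrm{Poi}((1-r)D)$ fair signs, $\mathbb E\bar\xi_D^6\le CD^{-3}$.

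Apply Cauchy–Schwarz in (4), together with $(\bar\xi-v)_+\le\min(|\bar\xi|,|\bar\xi|^3/v^2)$. In the original model, this gives
$$\mathbb E[(u-v)_+\mid T_1=t]\le\frac CK\sum_{D\le K}\min\Big(\sqrt D,\frac1{v^2\sqrt D}\Big)\le C\min\Big(\frac1{\sqrt H},\frac1{Hv}\Big).\tag{6}$$

**Step 5: integration over $t$.** Let $H(t)$ be the largest admissible value, or $1$ if there is none. In the latter case the final bound in (6) is trivial.

The function $\theta_x$ rises by at most $r$ in total. By Markov's inequality, a given $H$ therefore fails to be admissible on a set of measure at most $2H(1+r\sqrt H)/n'$. If $H(t)\le L/4$, the next candidate is at most $4H(t)$ and fails. Hence
$$\int_0^1\frac{dt}{H(t)}\le\frac4L+\sum_H\frac{8(1+r\sqrt H)}{n'}\le\frac4L+C\,\frac{\log n+r\sqrt L}{n}\le\frac CL.$$
By Cauchy–Schwarz, $\int_0^1H(t)^{-1/2}dt\le CL^{-1/2}$. Integrating (6) proves (3). ∎

### Proof of Theorem 4.1: lower bound

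Let all $n$ data be i.i.d. from $F$. Relative to this law, fixing $x_1=0$ or $x_1=1$ gives $(T,\Delta)$ the density
$$1+\Big(\frac{1\pm r}2-\theta(T_1)\Big)\frac{\Delta_1-\theta(T_1)}{\sigma^2(T_1)}\ \le\ \frac1{\sigma^2(T_1)},\tag{7}$$
with the plus sign for $x_1=0$. For the test of Algorithm 1, exchangeability gives
$$\mathbb E_{P_0}\phi-\mathbb E_{P_1}\phi=\frac{4r}n\,\mathbb E\sum_{T_i\in\mathcal S}(\Delta_i-\theta(T_i)),\qquad\mathbb E_{P_1}\phi\le\frac4n\,\mathbb E\,\#\{i:T_i\in\mathcal S\}.\tag{8}$$
Take $D\le L/2$, so that the windows are disjoint. Consider one center $t=t_j$, with $\tau$ and $\mathcal G$ as in Lemma A.3. Fix $A$ so that $\mathcal E=\mathcal G\cap\{|\hat q(t)-t|\le2Ah\}$ has probability at least $1/2$. The event $\mathcal G^c$ contributes at most $6ne^{-L/8}=o(1)$ to this window's expected sum and count.

**The number of users in the window.** Suppose $\mathcal G$ holds and $|T_{(k+1)}-t|\le2Ah$. The event $\tau=k$ requires two independent walks, forward and backward from $k$, to stay nonnegative for $\lfloor AL/2\rfloor$ steps. Each is stochastically dominated by an i.i.d. walk with drift at most $C/\sqrt L$. Lemma A.2(ii) gives $\mathbb P(\tau=k\mid T)\le C/L$.

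Let $d_k$ count the thresholds in the window starting at $T_{(k+1)}$. On average, $4AL$ users have a threshold within $2Ah$ of $t$. Summing over them gives, for every $\psi\ge0$,
$$\mathbb E[\psi(d_\tau);\mathcal E]\le C\,\mathbb E\psi(d),\qquad d\sim1+\mathrm{Bin}\big(n-1,\tfrac{D-1}{n-1}\big).$$
Thus $\mathbb E[d_\tau;\mathcal E]\le CD$. For $\gamma\le1/2$ we have $\mathbb P(d<\gamma D)\le4\gamma$: this probability is zero when $\gamma D\le1$, and is at most $4/D$ by Chebyshev's inequality. A small fixed $\gamma$ now gives $\mathbb E[\sqrt{d_\tau};\mathcal E]\ge c\sqrt D$.

**The excess of ones.** Condition on $T$ and $\tau=k$, within $\mathcal E$. The reports after position $k$ are then independent variables conditioned on an increasing event, namely that the walk stays strictly above its value at $k$. On this event $Y=S_{k+d_k}-S_k-\theta(t)d_k$ is positive. By Harris's inequality, increasing functions of independent variables are positively correlated, so
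$$\mathbb E[Y\mid T,\tau=k]\ge\mathbb E[Y_+\mid T].$$
Put $Y^0=Y-\mathbb E[Y\mid T]$, which is this window's contribution to the sum in (8). We have $|\mathbb E[Y\mid T]|\le Cd_k/\sqrt L$. Comparing second and fourth moments gives $\mathbb E[Y^0_+\mid T]\ge c\sqrt{d_k}$. Therefore
$$\mathbb E[Y^0\mid T,\tau=k]\ge c\sqrt{d_k}-Cd_k/\sqrt L.$$
For $1\le D\le c_1L$ with $c_1$ small, the window's expected contribution is thus at least $c\sqrt D$. There are $\asymp n/L$ centers, so (8) becomes
$$\mathbb E_{P_0}\phi-\mathbb E_{P_1}\phi\ge cr\sqrt D/L,\qquad\mathbb E_{P_1}\phi\le CD/L.\tag{9}$$

**The choice of $D$.** By (9), $\delta_n^F(\eta)\ge(cr\sqrt D-C\eta D)/L$. Put $c_2=c/(2C)$. If $\eta\le c_2r$, the choice $\sqrt D=\min(\sqrt{c_1L},c_2r/\eta)$ proves the claim.

If $\eta>c_2r$, take $D=1$. Then $\phi>0$ forces $\Delta_1=1$, so $\mathbb E_{P_0}\phi=e^\epsilon\mathbb E_{P_1}\phi$. Hence
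$$\delta_n^F(\eta)\ge\frac{1-e^{\eta-\epsilon}}{1-e^{-\epsilon}}\,(\mathbb E_{P_0}\phi-\mathbb E_{P_1}\phi)\ge\frac{c(\epsilon-\eta)}L,$$
which is the claim in this range. ∎

### Proof of Corollary 4.2

Part (i) holds because $\delta_n(\eta)\asymp n^{-2/3}$ for each fixed $\eta\in(0,\epsilon)$.

For (ii), neighboring likelihood ratios lie in $[e^{-\epsilon},e^\epsilon]$, so the Rényi divergence is comparable to
$$\chi^2(P,Q)=2\int_0^\epsilon\{e^\eta\mathsf H_\eta(P,Q)+e^{-2\eta}\mathsf H_\eta(Q,P)\}\,d\eta.$$
Theorem 4.1 bounds this by $Cn^{-2/3}\log n$ for all neighbors, and from below by $cn^{-2/3}\log n$ for $(P_0,P_1)$. Joint convexity and post-processing transfer the lower bound to some fixed pair of neighbors.

For (iii), put $\mu=b\epsilon/\sqrt{\log n}$. At a fixed $\eta>0$, the Gaussian profile is $n^{-\eta^2/(2b^2\epsilon^2)+o(1)}$. If $b^2<3/4$, this is $o(n^{-2/3})$ for some $\eta<\epsilon$, so $\mu$-GDP fails. If $b^2>3/4$, the Gaussian profile is eventually at least $n^{-1/6}$ on $[0,\epsilon/2]$, and is of larger order than $n^{-2/3}$ on $[\epsilon/2,\epsilon]$. It therefore dominates $\delta_n$, which vanishes beyond $\epsilon$. ∎

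### Proof of Theorem 4.3

**Step 1: reduction.** Let all data be i.i.d. from $F$, and put
$$V_n=rn^{1/3}\,\frac{\mathbb E[\Delta_1\mid T,\widehat F^\star]-\theta(T_1)}{\sigma^2(T_1)},\qquad\bar V_n=\mathbb E[V_n\mid T_1,\widehat F].$$
Apply the upper bound of Theorem 4.1 in both directions. With (7), it gives $\mathbb E(|V_n|-Cz)_+\le C/z$ for $0<z\le\epsilon n^{1/3}$, so $(V_n)$ is uniformly integrable.

Again by (7), the densities of $P_0$ and $P_1$ differ by $n^{-1/3}\bar V_n$, and each is $1+O(n^{-1/3}|\bar V_n|)$. Thus
$$n^{1/3}\delta_n^F(zn^{-1/3})=\mathbb E(\bar V_n-z)_++o(1).$$
It suffices to prove two facts:

- $V_n\Rightarrow a(T_1)U$, with $U$ independent of $T_1$;
- $V_n-V_n'\to0$ in probability, for some function $V'_n$ of $(T_1,\widehat F)$.

Indeed, truncating $V_n'$ and using uniform integrability then gives $\mathbb E|V_n-\bar V_n|\to0$.

We prove both facts conditionally on $T_1=t\in(0,1)$, assuming that $\theta(t)$ is irrational, as it is for almost every $t$. Write $\sigma=\sigma(t)$ and $L_t=\{2n\sigma/(rf(t))\}^{2/3}$. Then $a(t)=rn^{1/3}/(\sigma\sqrt{L_t})$.

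**Step 2: the block converges.** Use the coordinate $y$ for the threshold $t+yL_t/n$. The signed count of thresholds between $0$ and $y$, divided by $L_t$, tends to $y$ locally uniformly in probability. The corresponding sum of $(\Delta_i-\theta(t))/(\sigma\sqrt{L_t})$ converges weakly to $B(y)$, by the functional central limit theorem.

Let $\widehat F^\star$ take user 1's fitted value $p$ on $[-\alpha_n,\beta_n)$, and put $s_n=\sqrt{L_t}(p-\theta(t))/\sigma$. Apply Lemma A.3 at $t\pm3Ah$. With probability at least $1-4e^{-A^3/f_0^2}-o(1)$, the block lies within $5Ah$ of $t$, and $\theta(t-3Ah)<p\le\theta(t+3Ah)$. Hence $(\alpha_n,\beta_n,s_n)$ is tight. With probability tending to one, the block is not clipped, so this triple can be read from $\widehat F$.

Any joint subsequential limit describes a line below $B$ that touches it at a nonpositive point and at a nonnegative point. Almost surely, no line below $B$ touches it three times. To see this, fix disjoint compact intervals $I_1<I_2<I_3$ with rational ends. There is a unique line supporting $B$ on both $I_1$ and $I_3$. Adding to $B$ a multiple of a smooth bump, equal to $1$ on $I_2$ and $0$ on $I_1\cup I_3$, shifts its minimal gap to this line on $I_2$ by that multiple. By the Cameron–Martin and Fubini theorems, the gap is almost surely nonzero.

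All touching points are therefore vertices, and $0$ is almost surely not a vertex, by stationarity. This identifies the limit, and the bound from Lemma A.3 passes to it:
$$(\alpha_n,\beta_n,s_n)\Rightarrow(\alpha,\beta,s),\qquad\mathbb P(l+|s|>y)\le Ce^{-cy^3}.\tag{10}$$
By Skorokhod's representation, we may now work along deterministic values of $(T,\widehat F^\star)$ for which the triple and the rescaled counts converge.

**Step 3: the path inside the block.** Let the block have $k$ members and $j=pk$ ones. Let $\omega_1<\dots<\omega_k$ be the members' log-odds. Then
$$\sigma\sqrt{L_t}\,(\omega_{\lceil yL_t\rceil}-\omega_1)\to2y\quad\text{uniformly}.\tag{11}$$
Let $\mathcal U$ be the uniform law on the binary words satisfying (1). By summation by parts, the conditional law of the reports has density proportional to $\exp\{-\sum_{i<k}e_i(\omega_{i+1}-\omega_i)\}$ with respect to $\mathcal U$.

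Write $(k,j)=g(k_0,j_0)$ with $k_0,j_0$ coprime. Since $p$ has an irrational limit, $k_0\to\infty$. Bizley (1954) proved that the number of words satisfying (1) is the coefficient
$$[x^g]\,e^{\Phi(x)},\qquad\Phi(x)=\sum_{i\ge1}\varphi_ix^i,\quad\varphi_i=\frac1{ik_0}\binom{ik_0}{ij_0}.$$
Stirling's formula gives $\varphi_i\asymp(ik_0)^{-3/2}\{p^{j_0}(1-p)^{k_0-j_0}\}^{-i}$ uniformly. Hence $[x^i]\Phi^2\le Ck_0^{-3/2}\varphi_i$ for all $i$, and by induction $[x^g]\Phi^d\le(Ck_0^{-3/2})^{d-1}\varphi_g$.

Let $\zeta$ count the zeros among $e_1,\dots,e_k$. Cutting a word at one of the zeros among $e_0,\dots,e_k$ shows that
$$\mathbb E_{\mathcal U}(\zeta+1)=\frac{[x^g]e^{2\Phi}}{[x^g]e^{\Phi}}\to2.$$

Now take a uniform word with $j$ ones and rotate it to start at a uniformly chosen minimum of its heights. The resulting law $\mathcal V$ gives mass $k/\{\zeta\binom kj\}$ to each word satisfying (1). Thus $d\mathcal U/d\mathcal V=\zeta/\mathbb E_{\mathcal V}\zeta\le\zeta$. Its second moment under $\mathcal V$ is at most $\mathbb E_{\mathcal U}\zeta\to1$, so it tends to $1$ in $L_2(\mathcal V)$.

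Before rotation, $e_{\lfloor yL_t\rfloor}/(\sigma\sqrt{L_t})$ converges to a Brownian bridge of length $l$ (Billingsley, 1968, Theorem 24.1). Its supremum norm has bounded second moment, by Doob's inequality on each half. A bridge rotated at its minimum is an excursion (Vervaat, 1979). Under $\mathcal U$, the path therefore converges to $\mathbf e$, with uniformly integrable maximum.

By (11), the exponential weight, which is at most one, converges jointly with the path to $\exp(-2\int\mathbf e)$. Consequently, with linear interpolation,
$$M_n(y):=\frac{\mathbb E[e_{yL_t}\mid T,\widehat F^\star]}{\sigma\sqrt{L_t}}\to m_l(y).$$

**Step 4: differentiation.** By Lemma A.1, the slope of $M_n$ on its $i$-th piece, minus $\sqrt{L_t}(\omega_i-\omega_1)/\sigma$, is nonincreasing in $i$. By (11), the subtracted term tends uniformly to $2y/\sigma^2$. Step 3 applies to any prescribed limiting length, so $m_l(y)-y^2/\sigma^2$ is concave for every $l>0$.

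By stationarity, $\alpha$ is uniform on $(0,l)$ given $l$. Thus $m_l$ is almost surely differentiable at $\alpha$. When concave functions converge pointwise, their slopes converge along any sequence approaching an interior differentiability point of the limit (Rockafellar, 1970, Theorem 24.5). The slope of $M_n$ on user 1's piece therefore tends to $m_l'(\alpha)$. That slope equals $V_n/a(t)-s_n$, so $V_n\to a(t)U$.

By Brownian scaling, $m_l(y)$ is continuous in $l$. The same fact about slopes shows that $V_n'=a(t)\{s_n+m'_{\alpha_n+\beta_n}(\alpha_n)\}$, defined with right derivatives, has the same limit. This proves both facts required in Step 1.

**Step 5: the tail.** The excursion $\mathbf e$ is the norm of a three-dimensional Brownian bridge $\mathbf b$. As $y\downarrow0$, the Gaussian vector $\mathbf b(y)/\sqrt y$ tends to a standard one and becomes independent of $\mathbf b$. Hence $m_l(y)\sim\sqrt{8y/\pi}$. The concavity in Step 4 permits differentiation, giving $m_l'(y)\sim\sqrt{2/(\pi y)}$. It also bounds $m'_l$ from above away from $0$. For each $l$, it follows that
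$$z^2\,\mathrm{Leb}\{y\in(0,l):m_l'(y)>z\}\to2/\pi.\tag{12}$$
Jensen's inequality in the denominator of $m_l$ gives $m_l(y)\le Ce^{Cl^{3/2}}\sqrt y$. Concavity gives $m_l'(y)\le m_l(y)/y+Cy$. The left side of (12) is thus at most $Ce^{Cl^{3/2}}$.

By stationarity, $(\alpha,l)$ has law $k_1\,d\alpha\,\nu(dl)$ on $\{0<\alpha<l\}$, where $\nu$ is the law of a typical gap between vertices. By (10), $e^{Cl^{3/2}}$ is $\nu$-integrable. Dominated convergence yields $z^2\,\mathbb P(m_l'(\alpha)>z)\to2k_1/\pi$. Finally, (10) gives $\mathbb P(|s|>\sqrt z)=o(z^{-2})$, so $U$ has the same tail. ∎

### Proof of Theorem 4.4

**(i)** Put $M=\lfloor1/(200\rho)\rfloor$ and $I_j=[(j-1)/M,j/M)$. Draw $w_1,\dots,w_M$ independently with density $6y(1-y)$ on $[0,1]$. Let the data have CDF $(j-1+w_j)/M$ on $I_j$. Let $\tilde w_j$ be $M^2\int_{I_j}\widetilde F-(j-1)$, clipped to $[0,1]$. Then $\sum_j\mathbb E|\tilde w_j-w_j|\le M^2\rho$.

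Put $g_j(y)=\mathbb E[\tilde w_j\mid w_j=y]$, which is a polynomial. Integrating by parts, and treating $y\notin[1/48,47/48]$ separately, gives
$$\mathbb Eg_j'(w_j)=1+6\int_0^1(g_j(y)-y)(2y-1)\,dy\ge\tfrac34-50\,\mathbb E|\tilde w_j-w_j|.$$
Hence $\sum_j\mathbb Eg_j'(w_j)\ge M/2$.

Given $T$, the parameter $w_j$ affects only the reports with $T_i\in I_j$, and moves each of their means at rate $r/M$. Setting $x_i=0$ instead of $x_i=1$ moves that mean by $r$. Define the test $\phi_i=\sum_j\tilde w_j\mathbf 1_{\{T_i\in I_j\}}$, a function of $(T_i,\widetilde F)$. The chain rule gives
$$\sum_j\mathbb Eg_j'(w_j)=\frac1M\sum_{i=1}^n\big(\mathbb E_{x_i=0}\,\phi_i-\mathbb E_{x_i=1}\,\phi_i\big),$$
where the other data follow the mixture above. Each summand is at most the profile at $0$. That profile is therefore at least $M^2/(2n)\ge c/(n\rho^2)$.

**(ii)** Fix $t\in[h,1-h]$, and let $N$ be the smaller of the numbers of thresholds in $(t-h,t]$ and $(t,t+h]$. In either design each interval has probability at least $h/2$, so $\mathbb E(1+N)^{-1/2}\le CL^{-1/2}$. Write $\mathrm{Av}$ for the mean report over an interval. If $N\ge1$, the max–min formula for isotonic regression gives
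$$\min_{y\ge t}\mathrm{Av}(t-h,y]\le\widehat F^\star(t)\le\max_{y\le t}\mathrm{Av}[y,t+h].$$
Apply Lemma A.2(i), and bound the error by $1$ when $N=0$. This yields
$$\mathbb E|\widehat F(t)-F(t)|\le F(t+h)-F(t-h)+\frac C{r\sqrt L}.$$
The two boundary strips contribute at most $2h$ to the $L_1$ error, so integration gives risk at most $Ch$.

On the grid, $\widehat F$ is a function of $T$ and the totals at the grid points. Inequality (2) remains valid with these totals in place of the fit. Then $u$ is the mean of $N_1=1+\mathrm{Bin}(n-1,(1-r)/\kappa)$ fair signs. Hence $\mathbb Eu^2\le C/L$, and for $v\le1$,
$$\mathbb P(|u|>v)\le2\,\mathbb Ee^{-v^2N_1/2}\le2e^{-cLv^2}.$$
Cauchy–Schwarz and $v\ge\eta/\epsilon$ give the bound for $\eta\le\epsilon$. For larger $\eta$ the profile is zero. ∎
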